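# Global Convergence Guarantees for Estimating Tree Logit Models

Claude

*Autonomous unpublished manuscript*

We prove global optimality guarantees for maximum likelihood estimation of tree logit models of any depth. The majorization-minimization algorithm of Jagabathula, Rusmevichientong, Venkataraman and Zhao is known to approach a stationary point at a sublinear rate. We show that, under the same hypotheses, its objective value after $s$ iterations is within $O(1/s)$ of the global optimum, plus a multiple of a misfit term. That term is zero when the model reproduces the observed shares, and it is $O(\log Q/Q)$ for $Q$ transactions sampled from the model. With nonsingular Fisher information and polynomially many samples, the iterates converge linearly to the exact maximum likelihood estimate. A second algorithm needs no bounds on the parameters, runs in polynomial time, and certifies its own optimality gap. Finally, for arbitrary data the problem is NP-hard to approximate, so the misfit term cannot be dropped in general.

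*Key words:* tree logit, maximum likelihood, global convergence, computational complexity

## 1. Introduction

The tree logit, or nested logit, model of McFadden (1981) describes a customer who chooses by descending a product hierarchy. A coffee buyer might settle first on beans or capsules, then on a brand, and then on a roast. Each product has a mean utility. Each internal node, or *nest*, has a dissimilarity parameter that controls substitution among the products below it. Fitted models are the input to assortment and pricing algorithms (Li et al. 2015).

Fitting is difficult because the negative log-likelihood is not convex. Jagabathula et al. (2022), henceforth JRVZ, developed a scalable majorization-minimization algorithm called A-MM. Their main convergence result (their Theorems 4.4 and G.1) assumes that the dissimilarity iterates stay away from zero. It shows that the smallest squared stationarity residual among the first $s$ iterates is $O(1/s)$. They bound the gap to the optimal likelihood only for the multinomial logit (MNL) model, where the problem is convex.

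We bound that gap for every tree. The negative log-likelihood is a sum of one loss per nest, and we show that a stationary point can be suboptimal only to the extent that these losses disagree about the best parameters. We call their disagreement the *misfit* of the data.

### 1.1 Contributions

Consider a tree $\mathsf T$ with $n$ products, $m$ nests and height $H$, and a data set of $Q$ transactions.

**A global convergence rate.** The optimality gap of A-MM is at most $O(1/s)$ plus a multiple of the misfit (Theorem 4.3). This requires a normalization that the original analysis also needs; see Section 4.1. The same bound holds for a closed-form variant whose constant depends on $n$ only through $\log n$. For data sampled from the model with arbitrary offer sets, the misfit is $\tilde O(H|\mathsf T|/Q)$ (Theorem 3.4).

**Linear convergence to the exact estimate.** If the Fisher information is nonsingular and $Q$ exceeds a polynomial threshold, the global optimum is the only stationary point in the parameter box. Both methods then converge to it linearly, without a warm start (Theorem 4.4).

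**Polynomial time without parameter bounds.** A dynamic program over the nests returns an estimate and a valid lower bound on the unrestricted optimum. For sampled data they differ by $\tilde O(H^2|\mathsf T|/Q)$, whatever the true parameters and offer sets (Theorem 5.1).

**Hardness.** For arbitrary data, attaining a certain constant additive error is NP-hard, even when $H=2$ (Theorem 5.2).

### 1.2 Literature Review

Daganzo and Kusnic (1993) proved that the log-likelihood is concave in the utilities when the dissimilarities are fixed. Pham et al. (2025) solve that subproblem by conic programming. For Bradley-Terry and MNL models, Vojnovic et al. (2020) and Qu et al. (2023) prove linear convergence of majorization-minimization. These results all concern convex problems.

The closest work on the joint problem is Pham and Mai (2026). For two-level models with product features and a compact parameter domain, they obtain additive error $\varepsilon$ on any data. Their complexity bound has the factor $(1+C/\varepsilon)^{m'}$, where $m'$ counts the free dissimilarities. Our bounds cover every depth and have no such factor, but they depend on the misfit. Theorem 5.2 shows that, unless P = NP, no method combines polynomial time with arbitrary accuracy on all data.

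We use several existing ideas. Joint convexity of the weight functions is Lemma B.2 of JRVZ. Our comparison inequality combines it with the rearrangement behind the concavity result of Daganzo and Kusnic, and with the treatment of ratios in Dinkelbach (1967). The convex functions that arise resemble the Fenchel-Young losses that Lin et al. (2026) use for choice models. The inequality gives an approximate form of quasar-convexity, and the passage from that property to rates is standard (Hardt et al. 2018, Hinder et al. 2020). Our descent condition follows Mairal (2013). The sampling bound combines likelihood bracketing (Wong and Shen 1995) with a count of sign patterns.

### 1.3 Organization and Notation

Section 2 sets up the problem, and Section 3 develops the structure of the likelihood. Section 4 treats first-order methods. Section 5 gives the polynomial-time algorithm and the hardness result, and Section 6 concludes. Longer proofs are in the appendices.

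An unmarked norm is the $\ell_\infty$ norm. We write $x^-=\max(-x,0)$, and $\tilde O$ hides logarithmic factors. Dots denote derivatives along a line in parameter space.

## 2. Model and Problem Formulation

### 2.1 The Tree Logit Model

The leaves of $\mathsf T$ are the products $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. The other nodes, including the root, form the set $\mathcal I$ of nests. Let $\mathsf T_j$ be the subtree at $j$, let $\mathcal I_j=\mathcal I\cap\mathsf T_j$, and let $\mathsf{pa}(j)$ be the parent of $j$. The parameter space is the convex set
$$\mathcal D=\{\theta=(\mu,\lambda)\in\mathbb R^{\mathcal N}\times\mathbb R^{\mathcal I}:\ \mu_1=0,\ \lambda_{\mathsf{root}}=1,\ 0<\lambda_j\le\lambda_{\mathsf{pa}(j)}\text{ for }j\ne\mathsf{root}\}.$$

Given an offer set $S$, delete the nodes that have no offered product in their subtree. On the remaining tree, define
$$W_\ell=\mu_\ell\quad(\ell\in S),\qquad W_j=\lambda_j\log\sum_{k\in\mathsf{Children}(j)}e^{W_k/\lambda_j},\qquad \varphi_k=\frac{W_{\mathsf{pa}(k)}-W_k}{\lambda_{\mathsf{pa}(k)}}.$$
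The customer starts at the root, moves from a nest to its child $k$ with probability $e^{-\varphi_k}$, and buys the leaf she reaches. Let $\psi_{j\to k}$ be the probability of reaching $k$ from $j$.

### 2.2 The Estimation Problem and the Misfit

The data are offer sets $S^q$ and choices $c^q\in S^q$ for $q=1,\dots,Q$. A superscript $q$ means evaluation at $S^q$. The loss of nest $j$ and the negative log-likelihood are
$$L_j(\theta)=\frac1Q\sum_{q=1}^Q\ \sum_{k\in\mathsf{Children}(j):\,c^q\in\mathsf T_k}\varphi_k^q(\theta),\qquad F(\theta)=\sum_{j\in\mathcal I}L_j(\theta).$$
The estimation problem is to minimize $F$ over $\mathcal D$. Write $F^*=\inf_{\mathcal D}F$ and $\underline L_j=\inf_{\mathcal D}L_j\ge0$.

**Definition 2.1 (Misfit)** *The excess loss of $\theta$ is $\mathcal E(\theta)=\sum_j(L_j(\theta)-\underline L_j)$. The misfit of the data is $\eta=\inf_{\mathcal D}\mathcal E$.*

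Note that $F(\theta)-F^*\le\mathcal E(\theta)$. The MNL model has one nest, so it has $\eta=0$ for all data. In general, $\underline L_j$ is at least the empirical conditional entropy of the move out of $j$ given the offer set, weighted by how often $j$ is visited. By the chain rule for entropy, $\mathcal E(\theta)$ is therefore at most the average Kullback-Leibler divergence of the observed shares from the model's shares. In particular, $\mathcal E(\theta)=0$ if $\theta$ reproduces the observed shares.

We say that the data are *sampled from* $\theta^\circ\in\mathcal D$ if the offer sets are fixed arbitrarily and the choices are drawn independently under $\theta^\circ$. The offer sets may all be different.

For $B\ge1$ and $\rho\in(0,1)$, define
$$\Theta=\Theta(B,\rho)=\{\theta\in\mathcal D:\ \|\mu\|\le B,\ \lambda_j\ge\rho\lambda_{\mathsf{pa}(j)}\text{ for }j\neq\mathsf{root}\}.$$
This polytope has diameter at most $2B$, and on it $\lambda_j\ge\underline\lambda:=\rho^{H-1}$. It becomes a box in the JRVZ coordinates $x=(\mu,\delta)$, where $\delta_j=\log(\lambda_{\mathsf{pa}(j)}/\lambda_j)$. Put $\eta_\Theta=\min_\Theta\mathcal E$, which equals $\eta$ whenever $\Theta$ contains a global minimizer.

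A point $\theta$ of a convex set is *stationary* on that set if $\langle\nabla F(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'$ in the set.

## 3. Structure of the Likelihood

We begin with derivative bounds, proved in Appendix A. Let
$$G=(2B+2+3\log n)/\underline\lambda^2,\qquad M=2H^2G^2/\underline\lambda.$$

**Lemma 3.1 (Derivatives)** *For every offer set and along every line in $\mathcal D$,*
$$\ddot W_j=\sum_{k}\psi_{j\to k}\,\lambda_{\mathsf{pa}(k)}\,\dot\varphi_k^2,\tag{1}$$
*where $k$ ranges over the remaining proper descendants of $j$. Hence $W_j$ is convex. On $\Theta$, along directions of norm at most one,*
$$|\dot\varphi_k|\le G,\qquad|\ddot\varphi_k|\le M/H,\qquad\sum_j|\dot L_j|\le HG\le M,\qquad\sum_j|\ddot L_j|\le M.$$
*Mixed second derivatives obey twice the stated second-derivative bounds.*

For each nest $j$, define
$$A_j(\theta)=\frac1Q\sum_{q:\,c^q\in\mathsf T_j}\big(W_j^q(\theta)-\mu_{c^q}\big)=\sum_{k\in\mathcal I_j}\lambda_kL_k(\theta).\tag{2}$$
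The equality follows by telescoping along the path from $j$ to $c^q$. The first expression shows that $A_j$ is convex. Let
$$\mathsf{Br}(\theta',\theta)=A_{\mathsf{root}}(\theta')-A_{\mathsf{root}}(\theta)-\langle\nabla A_{\mathsf{root}}(\theta),\theta'-\theta\rangle\ge0.$$

The next theorem relates the gradient at one point to the losses at any other.

**Theorem 3.2 (Comparison Inequality)** *For all data and all $\theta,\theta'\in\mathcal D$,*
$$\langle\nabla F(\theta),\theta-\theta'\rangle\ \ge\ \sum_{j\in\mathcal I}\frac{\lambda_j'}{\lambda_j}\big(L_j(\theta)-L_j(\theta')\big)+\mathsf{Br}(\theta',\theta).$$

*Proof:* Fix $\theta$. Put $\zeta_{\mathsf{root}}=1$, and $\zeta_j=1/\lambda_j-1/\lambda_{\mathsf{pa}(j)}\ge0$ for the other nests. The sum of $\zeta_j$ along the path from the root to a nest $k$ is $1/\lambda_k$. By (2),
$$\Phi(\theta'):=\sum_k\frac{\lambda_k'}{\lambda_k}\big(L_k(\theta')-L_k(\theta)\big)=\sum_j\zeta_jA_j(\theta')-\sum_k\frac{L_k(\theta)}{\lambda_k}\lambda_k'.$$
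The first expression gives $\Phi(\theta)=0$ and $\nabla\Phi(\theta)=\nabla F(\theta)$. The second shows that $\Phi-A_{\mathsf{root}}$ is convex. Therefore $\Phi(\theta')\ge\langle\nabla F(\theta),\theta'-\theta\rangle+\mathsf{Br}(\theta',\theta)$, which is the claim. ∎

The proof depends on the constraints $\lambda_j\le\lambda_{\mathsf{pa}(j)}$, which are the usual conditions for consistency with utility maximization.

**Corollary 3.3 (Quality of Stationary Points)** *If some $\theta'\in\mathcal D$ has $\mathcal E(\theta')=0$, every stationary point on $\mathcal D$ is a global minimizer. For arbitrary data and every $\theta\in\Theta$,*
$$\gamma(\theta):=\max_{\theta'\in\Theta}\langle\nabla F(\theta),\theta-\theta'\rangle\ \ge\ \underline\lambda\,\mathcal E(\theta)-\eta_\Theta/\underline\lambda.\tag{3}$$

*Proof:* In Theorem 3.2, write $L_j(\theta)-L_j(\theta')$ as the difference of the nonnegative numbers $L_j(\theta)-\underline L_j$ and $L_j(\theta')-\underline L_j$. If the latter all vanish and $\theta$ is stationary, then the former all vanish. For (3), let $\theta'$ minimize $F$ on $\Theta$ and use $\underline\lambda\le\lambda_j'/\lambda_j\le1/\underline\lambda$. ∎

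Sampling noise creates only a small misfit. The following bound, proved in Appendix B, needs neither identifiability nor bounded parameters.

**Theorem 3.4 (Misfit of Sampled Data)** *Let the data be sampled from $\theta^\circ\in\mathcal D$. For $\alpha\in(0,1)$, put $\beta=16\log(|\mathsf T|Q/\alpha)/Q$. With probability at least $1-\alpha$,*
$$L_j(\theta^\circ)-\underline L_j\le\beta|\mathsf T_j|\quad\text{for all }j\in\mathcal I,$$
*and consequently $\eta\le\mathcal E(\theta^\circ)\le\beta H|\mathsf T|$.*

## 4. Global Convergence of First-Order Methods

### 4.1 Two Descent Methods

Our rates use only the following property of an algorithm.

**Definition 4.1 (Descent Sequence)** *For $K\geq 0$, a sequence $(\theta^{(s)})$ in $\Theta$ is a $K$-descent sequence if*
$$F(\theta^{(s+1)})\le F(\theta)+K\|\theta-\theta^{(s)}\|^2\qquad\text{for all }\theta\in\Theta\text{ and }s\ge0.$$

The first method is A-MM. Let $g$ be the gradient of $F$ in all $n$ utilities, and let $\mathsf{sales}_\ell$ be the fraction of transactions that choose $\ell$. Write $F=F_1-F_2$, where $F_1$ collects the terms $W^q_{\mathsf{pa}(k)}/\lambda_{\mathsf{pa}(k)}$ and $F_2$ collects the terms $W^q_k/\lambda_{\mathsf{pa}(k)}$. An iteration has two steps.

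**Step 1:** Subtract $\lambda_{\mathsf{pa}(\ell)}\log(1+\lambda_{\mathsf{pa}(\ell)}g_\ell/\mathsf{sales}_\ell)$ from each $\mu_\ell$. Then shift the utilities to restore $\mu_1=0$.

**Step 2:** Form a surrogate by replacing $F_2$ with its tangent in $\delta$. Minimize the surrogate along the path $\max(\delta-t\nabla_\delta F,0)$, $t\ge0$.

One detail needs care. JRVZ's proof that $F_2$ is convex in $\delta$ treats $\mu_\ell/\lambda_j$ as convex in $\delta$, which requires $\mu_\ell\ge0$. We therefore always form the surrogate after shifting the utilities so that the smallest is zero. The shift changes no choice probability, and it makes their convexity argument valid.

The second method enforces the box. In the coordinates $x=(\mu,\delta)$, the *clipped sign method* sets
$$x^{(s+1)}\in\arg\min_{x\text{ in the box}}\ \langle\nabla_xF(x^{(s)}),x-x^{(s)}\rangle+H^2M\|x-x^{(s)}\|^2.$$
Coordinate $i$ moves against the sign of $\partial_iF$ by $\min(t,b_i)$, where $b_i$ is its distance to the boundary in that direction. The radius $t\geq0$ minimizes the convex piecewise quadratic $H^2Mt^2-\sum_i|\partial_iF|\min(t,b_i)$. An iteration thus costs one gradient and one sort.

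**Lemma 4.2 (Both Methods Descend)**

*(a) Assume the hypotheses of JRVZ's Theorem G.1: the $\delta$-iterates of A-MM are bounded, and the graph with arcs from $c^q$ to the other members of $S^q$ is strongly connected. Then the iterates lie in some $\Theta$. In every $\Theta$ containing them, they form a $K$-descent sequence for a finite $K$.*

*(b) For all data and every starting point in $\Theta$, the clipped sign method gives a $K$-descent sequence with $K=8H^2M/\underline\lambda^2$.*

The proof is in Appendix C.

### 4.2 A Global Rate for Arbitrary Data

**Theorem 4.3 (Global Convergence Rate)** *Let $C=16(K+M)B^2$. For all data, every $K$-descent sequence and every $s\ge1$,*
$$F(\theta^{(s)})-F^*\le\frac1{\underline\lambda^2}\Big(\eta_\Theta+\frac Cs\Big)\qquad\text{and}\qquad\min_{s'<s}\gamma(\theta^{(s')})^2\le\frac{C\,(F(\theta^{(0)})-F^*)}{s}.$$
*If the data are sampled from a point of $\Theta$, then $\eta_\Theta\le16H|\mathsf T|\log(|\mathsf T|Q/\alpha)/Q$ with probability at least $1-\alpha$.*

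*Proof:* For $\theta'\in\Theta$ and $t\in[0,1]$, apply Definition 4.1 to $\theta^{(s)}+t(\theta'-\theta^{(s)})$. Lemma 3.1 gives
$$F(\theta^{(s+1)})\le F(\theta^{(s)})-t\langle\nabla F(\theta^{(s)}),\theta^{(s)}-\theta'\rangle+(K+M)t^2\|\theta'-\theta^{(s)}\|^2.\tag{4}$$
Let $\theta'$ attain $\gamma_s=\gamma(\theta^{(s)})$, and take $t=2\gamma_s/C$. This is at most one because $\gamma_s\le2BM$. We obtain
$$F(\theta^{(s+1)})\le F(\theta^{(s)})-\gamma_s^2/C.$$
Summing proves the second inequality of the theorem.

Now let $a_s=\mathcal E(\theta^{(s)})-\eta_\Theta/\underline\lambda^2$, a nonincreasing sequence. If $a_{s+1}>0$, then (3) gives $a_{s+1}\le a_s-\underline\lambda^2a_s^2/C$, so $1/a_{s+1}\ge1/a_s+\underline\lambda^2/C$. Hence $a_s\le C/(\underline\lambda^2s)$ for all $s\ge1$. Since $F-F^*\le\mathcal E$, the first inequality follows. The last assertion follows from Theorem 3.4. ∎

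The second inequality is a stationarity rate of the kind JRVZ proved. The first is new. It extends the $O(1/s)$ bound on the optimality gap from the MNL model, whose misfit is zero, to all trees.

### 4.3 Linear Convergence to the Exact Estimate

When the parameters are well identified, the misfit term disappears at a finite sample size. The average Fisher information in a direction $v$ is
$$I(\theta;v)=\frac1Q\sum_q\sum_{k\ne\mathsf{root}}\psi^q_{\mathsf{root}\to k}\,(\partial_v\varphi_k^q)^2.$$
There are no cross terms, because the scores of successive moves are martingale differences.

Fix $\theta^\circ\in\Theta$ and $\sigma\in(0,1]$ such that:

- $\|\mu^\circ\|\le B-1$, and $\lambda_j^\circ\ge2\rho\lambda^\circ_{\mathsf{pa}(j)}$ for every nest $j\ne\mathsf{root}$;
- $I(\theta^\circ;v)\ge\sigma\|v\|^2$ for every $v$ that leaves $\mu_1$ and $\lambda_{\mathsf{root}}$ fixed.

The first condition only keeps $\theta^\circ$ away from the artificial faces of $\Theta$. It allows $\lambda_j^\circ=\lambda^\circ_{\mathsf{pa}(j)}$. Define
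$$d_0=\frac{\sqrt\sigma}{6M},\qquad\nu=\frac{\underline\lambda\sigma d_0^2}{128B^2},\qquad\tau=\frac{\underline\lambda\nu}{20M}.$$

**Theorem 4.4 (Exact Optimality at a Linear Rate)** *Suppose that*
$$\mathcal E(\theta^\circ)\le\underline\lambda\nu\tau^2\qquad\text{and}\qquad\sum_j\|\nabla L_j(\theta^\circ)\|_1\le M\tau.\tag{5}$$
*Then $F$ has a unique global minimizer $\theta^*$ on $\mathcal D$. It lies in $\Theta$ and is the only stationary point on $\Theta$. Every $K$-descent sequence satisfies*
$$\frac\nu4\|\theta^{(s)}-\theta^*\|^2\le F(\theta^{(s)})-F^*\le\Big(1-\frac{\underline\lambda\nu}{2(K+M)}\Big)^s\big(F(\theta^{(0)})-F^*\big).$$
*If the data are sampled from $\theta^\circ$, then (5) holds with probability at least $1-\alpha$ once $Q\ge\mathrm{poly}(|\mathsf T|,B,1/\underline\lambda,1/\sigma)\log(2/\alpha)$, for a universal polynomial.*

The proof is in Appendix D. Under (5), the clipped sign method reaches any accuracy $\varepsilon$ in $\mathrm{poly}(H,B,\log n,1/\underline\lambda,1/\sigma)\log(2/\varepsilon)$ iterations. Condition (5) is deterministic, so it also covers slightly misspecified data.

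## 5. Polynomial-Time Estimation and Its Limits

### 5.1 A Dynamic Program with a Certificate

The guarantees of Section 4 weaken as $\underline\lambda$ tends to zero. We now remove this dependence. Let $F_{[j]}=\sum_{k\in\mathcal I_j}L_k$ be the loss of the subtree at $j$. Summation by parts in (2) gives
$$\lambda_jF_{[j]}=A_j+\sum_{k\in\mathcal I_j\setminus\{j\}}(\lambda_{\mathsf{pa}(k)}-\lambda_k)F_{[k]}.\tag{6}$$
The coefficients in the sum are nonnegative. Replacing each $F_{[k]}$ by a constant lower bound therefore gives a convex lower bound on $\lambda_jF_{[j]}$. The algorithm applies this idea from the leaves upward.

**Initialization:** Take a rational $\varepsilon\in(0,1)$ and positive rational weights $(w_j:j\in\mathcal I)$ that sum to one. Set $\xi=\varepsilon w_{\min}/(4m)$ and $N=\lceil4nH/\xi+2nQ/w_{\min}+n\rceil$. Use the polytope $\Theta$ with $B=1/\rho=(|\mathsf T|N^2)^{|\mathsf T|}$.

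**Step 1:** For each nest $j$, children before parents, define
$$R_j(\theta)=\frac1{\lambda_j}\Big[A_j(\theta)+\sum_{k\in\mathcal I_j\setminus\{j\}}(\lambda_{\mathsf{pa}(k)}-\lambda_k)V_k\Big],$$
and compute a number $V_j$ with $\min_\Theta R_j-\xi\le V_j\le\min_\Theta R_j$.

**Step 2:** Find $\hat\theta\in\Theta$ that minimizes $\max_j(R_j(\theta)-V_j)/w_j$ to within $\xi$. Return $\hat\theta$ and $V=V_{\mathsf{root}}-m\xi$.

**Theorem 5.1 (Certified Estimation Without Parameter Bounds)** *The algorithm runs in time polynomial in $|\mathsf T|$, $Q$ and the encoding lengths of $\varepsilon$ and $w$. For all data, $F^*-\eta-\varepsilon\le V\le F^*$. Moreover:*

*(a) With $w_j=1/m$, all data satisfy $F(\hat\theta)-V\le m\eta+\varepsilon$.*

*(b) With $w_j$ proportional to $\sum_{k\in\mathcal I_j}|\mathsf T_k|$, data sampled from any $\theta^\circ\in\mathcal D$ satisfy*
$$F(\hat\theta)-V\le\frac{16H^2|\mathsf T|\log(|\mathsf T|Q/\alpha)}{Q}+\varepsilon$$
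*with probability at least $1-\alpha$.*

The proof is in Appendix E. The computable quantity $F(\hat\theta)-V$ bounds the optimality gap over all of $\mathcal D$, even if the infimum is not attained. For scale, in regular models the true parameter itself has an optimality gap of order $|\mathsf T|/Q$, by Wilks's theorem.

### 5.2 Hardness for Arbitrary Data

**Theorem 5.2 (Hardness of Approximation)** *There is an absolute constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm always finds $\theta\in\mathcal D$ with $F(\theta)\le F^*+\varepsilon_0$. This holds for trees of height two and offer sets of size at most three. It remains true with $\min_\Theta F$ in place of $F^*$, for $B=1$ and a fixed $\rho$.*

The proof is in Appendix F. These instances have $\eta\le\eta_\Theta\le\log3$, as one sees by taking $\mu=0$ and $\lambda=\mathbf 1$. Thus the coefficient of the misfit cannot be made arbitrarily small in polynomial time. For fixed $H$, $B$ and small fixed $\rho$, the misfit term in Theorem 4.3 is optimal up to a constant factor.

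## 6. Conclusion and Future Research

The tree logit likelihood is hard to maximize in the worst case, but its stationary points are nearly optimal when the nest losses nearly agree. With enough data from a well-identified model, simple descent finds the exact maximum likelihood estimate.

The constants in Section 4 are conservative, and we have not tested the new methods numerically. For badly misspecified data, the misfit bounds may be uninformative. It remains open how far the factor $m$ in Theorem 5.1(a) can be reduced, and whether a method with closed-form updates can match Theorem 5.1(b).

## Appendix A: Proof of Lemma 3.1

Fix a nest $j$ and put $p_k=e^{-\varphi_k}$ for its children. Differentiating $\sum_kp_k=1$ gives $\sum_kp_k\dot\varphi_k=0$ and $\sum_kp_k\ddot\varphi_k=\sum_kp_k\dot\varphi_k^2$. Differentiating $W_j=W_k+\lambda_j\varphi_k$ gives
$$\dot W_j=\dot W_k+\dot\lambda_j\varphi_k+\lambda_j\dot\varphi_k,\qquad\ddot W_j=\ddot W_k+2\dot\lambda_j\dot\varphi_k+\lambda_j\ddot\varphi_k.\tag{7}$$
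Averaging with the weights $p_k$ yields
$$\dot W_j=\sum_kp_k(\dot W_k+\dot\lambda_j\varphi_k),\qquad\ddot W_j=\sum_kp_k(\ddot W_k+\lambda_j\dot\varphi_k^2).$$
Unrolling the second recursion proves (1).

Now take a direction of norm at most one. Unrolling the first recursion gives $|\dot W_j|\le1+\sum_k\psi_{j\to k}\varphi_k\le1+\log n$, since the sum is the entropy of the leaf reached from $j$.

On $\Theta$ every weight lies in $[-B,B+\log n]$, so $\varphi_k\le(2B+\log n)/\underline\lambda$. The first identity in (7) then gives $|\dot\varphi_k|\le G$. Since $\sum_k\psi_{j\to k}\le H$, equation (1) gives $0\le\ddot W_j\le HG^2$. The second identity in (7) now gives $|\ddot\varphi_k|\le(HG^2+2G)/\underline\lambda\le M/H$.

Each transaction contributes at most $H$ terms $\varphi_k$, which proves the bounds on the $L_j$. The mixed bounds follow from $4\partial_v\partial_w=\partial_{v+w}^2-\partial_{v-w}^2$. ∎

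## Appendix B: Proof of Theorem 3.4

We partition the unbounded set $\mathcal D$ into finitely many cells. Fix a nest $j$ and a positive integer $N$. Two points lie in the same *$(j,N)$-cell* if each of the following linear forms has the same sign (positive, negative or zero) at both:

- $N(\mu_a-\mu_b)-t\lambda_i$, for $i\in\mathcal I_j$, leaves $a,b\in\mathsf T_i$ and integers $|t|\le N^2$;
- $N\lambda_i-t\lambda_{\mathsf{pa}(i)}$, for $i\in\mathcal I_j\setminus\{j\}$ and integers $0\le t\le N$.

**Lemma B.1 (Cells Nearly Determine Probabilities)** *Let $\theta,\theta'$ lie in the same $(j,N)$-cell. For every offer set and every remaining proper descendant $k$ of $j$, either $|\varphi_k(\theta)-\varphi_k(\theta')|\le4nH/N$, or both values are at least $N-\log n$.*

*Proof:* For each remaining node $i\in\mathsf T_j$, let $a_i$ be the offered leaf of $\mathsf T_i$ with the largest utility, with ties broken by index. The forms with $t=0$ show that $a_i$ is the same at both points.

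Put $u_i=(W_i-\mu_{a_i})/\lambda_i$ for nests, and $u_i=0$ for leaves. For a child $k$ of $i$, put
$$z_k=\frac{\mu_{a_k}-\mu_{a_i}}{\lambda_i}+\frac{\lambda_k}{\lambda_i}u_k,$$
omitting the last term if $k$ is a leaf. Then $u_i=\log\sum_ke^{z_k}$ and $\varphi_k=u_i-z_k$. By induction, $1\le e^{u_i}\le|\mathsf T_i\cap\mathcal N|$.

Call $k$ *far* if the first term of $z_k$ is below $-N$, and *near* otherwise. The classification is the same at both points. A far child has $\varphi_k\ge N-\log n$. Together the far children contribute at most $ne^{-N}$ to $\sum_ke^{z_k}$, while the near children contribute at least one.

Let primes denote values at $\theta'$. For a near child, each fraction in $z_k$ changes by at most $1/N$, so
$$|z_k-z_k'|\le(1+\log n)/N+|u_k-u_k'|.$$
The log-sum-exp function is 1-Lipschitz, and dropping the far children lowers it by at most $ne^{-N}$. Hence
$$|u_i-u_i'|\le\frac{1+\log n}{N}+ne^{-N}+\max_k|u_k-u_k'|\le\frac{2n}N+\max_k|u_k-u_k'|.$$
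Induction on height bounds $|u_i-u_i'|$ by $2nH/N$, and gives the same bound on $|z_k-z_k'|$ for near $k$. The lemma follows. ∎

**Lemma B.2 (Cells Have Bounded Representatives)** *Every nonempty $(\mathsf{root},N)$-cell meets $\Theta(B,1/B)$, where $B=(|\mathsf T|N^2)^{|\mathsf T|}$.*

*Proof:* Drop the normalization $\lambda_{\mathsf{root}}=1$. The remaining conditions are homogeneous, with integer coefficients of absolute value at most $N^2$. By scaling, the system stays feasible when every strict inequality "$>0$", including $\lambda_i>0$, is replaced by "$\ge1$".

Cramer's rule, applied to a minimal face of this polyhedron, gives a solution whose entries have absolute value at most $|\mathsf T|!\,N^{2|\mathsf T|}\le B$. All its $\lambda_i$ lie in $[1,B]$. Dividing by $\lambda_{\mathsf{root}}$ gives the required point. ∎

*Proof of Theorem 3.4:* Fix $j$ and take $N=4n^2HQ$. The cells are defined by $P\le4|\mathsf T|^3N^2$ forms in $d=|\mathsf T_j|$ variables. An arrangement of $P$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom Pi\le(2P+1)^d$ faces of all dimensions (Edelsbrunner 1987, Chapter 1). As $|\mathsf T|\ge3$, we have $2P+1\le144|\mathsf T|^9Q^2\le(|\mathsf T|Q)^{14}$.

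Choose a representative $\theta'$ of a cell. For each remaining child $k$ of $j$, put
$$b_k^q=e^{1/Q}e^{-\varphi_k^q(\theta')}+ne^{-N}.$$
By Lemma B.1, $e^{-\varphi_k^q(\theta)}\le b_k^q$ throughout the cell. Also $\sum_kb_k^q\le e^{1/Q}+1/Q\le e^{2/Q}$.

Let $Z_q=b_k^q\,e^{\varphi_k^q(\theta^\circ)}$ if customer $q$ moves from $j$ to $k$, and let $Z_q=1$ if she does not visit $j$. These variables are independent and $\mathbb EZ_q\le e^{2/Q}$, so $Z=\prod_qZ_q$ has mean at most $e^2$. Every $\theta$ in the cell satisfies $Q(L_j(\theta^\circ)-L_j(\theta))\le\log Z$.

Apply Markov's inequality and take a union bound over cells and nests. With probability at least $1-\alpha$, every nest satisfies
$$Q\big(L_j(\theta^\circ)-\underline L_j\big)\le2+\log(m/\alpha)+14|\mathsf T_j|\log(|\mathsf T|Q)\le16|\mathsf T_j|\log(|\mathsf T|Q/\alpha).$$
Each node lies in $\mathsf T_j$ for at most $H$ nests $j$, so $\sum_j|\mathsf T_j|\le H|\mathsf T|$. ∎

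## Appendix C: Proof of Lemma 4.2

Along a unit direction in the coordinates $x$, the first two derivatives of $\theta$ have norms at most $H$ and $H^2$. By Lemma 3.1, the second derivative of $F$ is then at most $2H^2M$ in absolute value. So on the box,
$$|F(x')-F(x)-\langle\nabla_xF(x),x'-x\rangle|\le H^2M\|x'-x\|^2,\qquad\|x'-x\|\le\frac{2}{\underline\lambda}\|\theta'-\theta\|.\tag{8}$$

*Part (b).* By (8) and the definition of the update, every $x$ in the box satisfies
$$F(x^{(s+1)})\le F(x^{(s)})+\langle\nabla_xF(x^{(s)}),x-x^{(s)}\rangle+H^2M\|x-x^{(s)}\|^2\le F(x)+2H^2M\|x-x^{(s)}\|^2.$$
The second bound in (8) completes the proof.

*Part (a).* We use the following facts from JRVZ.

1. Step 1 lowers $F$ by at least $\underline\lambda^2\|g\|_1^2/2$, and the arguments of its logarithms are positive (their Theorem 4.4 and Appendix E.6).
2. Each $W_k$ is positively homogeneous, convex and nondecreasing in $(\mu,\lambda)$ (their Lemmas B.1–B.3).
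3. The loss of transaction $q$ is at least $\mu_\ell-\mu_{c^q}$ for every $\ell\in S^q$ (their Lemma D.2).

By Fact 2, $W_k/\lambda_{\mathsf{pa}(k)}=W_k(\theta/\lambda_{\mathsf{pa}(k)})$. When $\mu\ge0$, each argument on the right is convex in $\delta$, so $F_2$ is convex in $\delta$. The surrogate therefore majorizes $F$, and the values $F(\theta^{(s)})$ do not increase.

Sum Fact 3 along simple paths to and from product 1. The arcs of a simple path come from distinct transactions, so $\|\mu^{(s)}\|\le QF(\theta^{(0)})$. Hence the iterates lie in some $\Theta$.

Fix any such $\Theta$. The constants $c_i$ below depend on the data and on $\Theta$, but not on $s$. By compactness, the arguments of the logarithms in Step 1 are bounded away from zero. Thus $\|\mu^{(s+1)}-\mu^{(s)}\|\le c_1\|g\|_1$.

Let $c_2$ bound the Euclidean norms of the gradient and Hessian of every surrogate within distance one of the $\delta$-box. The line search does at least as well as $t=1/c_2$. That step minimizes the following right side over $\delta\ge0$, so for every such $\delta$,
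$$F(x^{(s+1)})\le F(\mu^{(s+1)},\delta^{(s)})+\langle\nabla_\delta F(\mu^{(s+1)},\delta^{(s)}),\delta-\delta^{(s)}\rangle+\tfrac{c_2}2\|\delta-\delta^{(s)}\|_2^2.$$

Let $x=(\mu,\delta)$ lie in the box, and put $d=\|x-x^{(s)}\|$. Use Fact 1, the Lipschitz continuity of $\nabla_\delta F$, and $|\langle g,\mu-\mu^{(s)}\rangle|\le\|g\|_1d$. These give
$$F(x^{(s+1)})\le F(x^{(s)})+\langle\nabla_xF(x^{(s)}),x-x^{(s)}\rangle+c_3\|g\|_1d-\tfrac12\underline\lambda^2\|g\|_1^2+c_3d^2.$$
The two terms containing $\|g\|_1$ sum to at most $c_3^2d^2/(2\underline\lambda^2)$. Now (8) yields the descent property. ∎

## Appendix D: Proof of Theorem 4.4

Note that $\tau\le d_0/2$ and $\tau\le\underline\lambda/4$. By the margin condition on $\theta^\circ$, every point of $\mathcal D$ within distance $\tau$ of $\theta^\circ$ lies in $\Theta$.

**Curvature near $\theta^\circ$.** For $\|v\|=1$, $\sqrt{I(\theta;v)}$ is the Euclidean norm of the vector with entries $(\psi^q_{\mathsf{root}\to k}/Q)^{1/2}\,\partial_v\varphi_k^q$. By Lemma 3.1, the derivative of an entry in a unit direction has absolute value at most
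$$(\psi^q_{\mathsf{root}\to k}/Q)^{1/2}\,(2M/H+HG^2/2)\le(\psi^q_{\mathsf{root}\to k}/Q)^{1/2}\cdot3M/H.$$
Since $\sum_{k\neq\mathsf{root}}\psi^q_{\mathsf{root}\to k}\le H$, the function $\sqrt{I(\cdot\,;v)}$ is $3M$-Lipschitz on $\Theta$. Together with (1), this gives
$$\partial_v^2A_{\mathsf{root}}(\theta)\ge\underline\lambda I(\theta;v)\ge\underline\lambda\sigma/4\qquad\text{for }\theta\in\Theta\text{ with }\|\theta-\theta^\circ\|\le d_0.\tag{9}$$

**Location of the minimizer.** The function $\Psi=\sum_j\lambda_j(L_j-\underline L_j)$ differs from $A_{\mathsf{root}}$ by a linear function. It is therefore convex, and $0\le\Psi\le\mathcal E$ on $\mathcal D$.

Suppose that $\theta\in\mathcal D$ has $F(\theta)\le F(\theta^\circ)$ and $\|\theta-\theta^\circ\|\ge\tau$. Then $\Psi\le\mathcal E(\theta^\circ)$ on the segment from $\theta^\circ$ to $\theta$. On its initial piece of length $\tau$, (9) applies. At the midpoint of that piece,
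$$\Psi\le\mathcal E(\theta^\circ)-\underline\lambda\sigma\tau^2/32<0,$$
by (5) and $\nu<\sigma/32$. This is impossible. Consequently a minimizer $\theta^*$ of $F$ on $\Theta$ is a global minimizer on $\mathcal D$, and $\|\theta^*-\theta^\circ\|\le\tau$.

**A gradient inequality on all of $\Theta$.** Fix $\theta\in\Theta$. Put $d=\|\theta-\theta^*\|$ and $\theta_t=\theta^*+t(\theta-\theta^*)$. For $t\le d_0/(4B)$, the point $\theta_t$ is within $d_0$ of $\theta^\circ$. Convexity and (9) give
$$\mathsf{Br}(\theta^*,\theta)=\int_0^1t\,\frac{\mathrm d^2}{\mathrm dt^2}A_{\mathsf{root}}(\theta_t)\,\mathrm dt\ge\frac{\underline\lambda\sigma d^2}{8}\Big(\frac{d_0}{4B}\Big)^2=\nu d^2.$$

Let $\Delta_j=L_j(\theta)-L_j(\theta^*)$. We claim that $\sum_j\Delta_j^-\le5M\tau d$.

- If $d\ge\tau$, then $\sum_j\Delta_j^-\le\mathcal E(\theta^*)\le\underline\lambda\nu\tau^2\le5M\tau d$.
- If $d<\tau$, the segment from $\theta^*$ to $\theta$ stays within $2\tau$ of $\theta^\circ$. By (5) and Lemma 3.1, $\sum_j|\partial_vL_j|\le M\tau+2M\cdot2\tau$ there for unit $v$. Integration proves the claim.

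The ratios $r_j=\lambda_j^*/\lambda_j$ satisfy $r_j\ge\underline\lambda$ and $|r_j-1|\le d/\underline\lambda$. Since $\sum_j\Delta_j=F(\theta)-F^*\ge0$,
$$\sum_jr_j\Delta_j\ge r_{\min}\sum_j\Delta_j-(r_{\max}-r_{\min})\sum_j\Delta_j^-\ge\underline\lambda\,(F(\theta)-F^*)-\frac{10M\tau}{\underline\lambda}d^2.$$
The last coefficient equals $\nu/2$. Theorem 3.2 therefore gives
$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\underline\lambda\,(F(\theta)-F^*)+\frac\nu2\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta.\tag{10}$$

**Consequences.** By (10), $\theta^*$ is the only stationary point on $\Theta$. All global minimizers lie in $\Theta$, so it is also the only global minimizer.

Applying (10) at $\theta_t$ gives $\frac{\mathrm d}{\mathrm dt}F(\theta_t)\ge\nu td^2/2$, and hence $F(\theta)-F^*\ge\nu d^2/4$. For the rate, insert (10) into (4) with $\theta'=\theta^*$ and $t=\nu/(2(K+M))$. The quadratic terms cancel, leaving the stated contraction.

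**Sampled data.** Each partial derivative of $L_j$ at $\theta^\circ$ is an average of $Q$ independent variables bounded by $G$ in absolute value. They have mean zero because $\sum_kp_k\dot\varphi_k=0$. There are at most $|\mathsf T|^2$ such derivatives. By Hoeffding's inequality and Theorem 3.4, with probability at least $1-\alpha$,
$$\sum_j\|\nabla L_j(\theta^\circ)\|_1\le|\mathsf T|^2G\sqrt{\frac{2\log(4|\mathsf T|^2/\alpha)}Q},\qquad\mathcal E(\theta^\circ)\le\frac{16H|\mathsf T|\log(2|\mathsf T|Q/\alpha)}Q.$$
Both $1/\nu$ and $1/\tau$ are polynomially bounded in $|\mathsf T|$, $B$, $1/\underline\lambda$ and $1/\sigma$. So (5) holds for the stated sample size. ∎

## Appendix E: Proof of Theorem 5.1

For any numbers $(t_k:k\in\mathcal I)$ with subtree sums $s_j=\sum_{k\in\mathcal I_j}t_k$,
$$\lambda_js_j=\sum_{k\in\mathcal I_j}\lambda_kt_k+\sum_{k\in\mathcal I_j\setminus\{j\}}(\lambda_{\mathsf{pa}(k)}-\lambda_k)s_k.\tag{11}$$
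Indeed, the coefficient of each $t_k$ on the right telescopes to $\lambda_j$. Taking $t_k=L_k$ proves (6).

**Bounds on $V_j$.** Put $U_j=\sum_{k\in\mathcal I_j}(\underline L_k-\xi)$. We show by induction that
$$U_j\le V_j\le R_j(\theta)\le F_{[j]}(\theta)\qquad\text{for all }\theta\in\Theta.\tag{12}$$
The middle inequality holds by construction. The last follows from (6) and the inductive bounds $V_k\le F_{[k]}$.

For the first, substitute $L_k\ge\underline L_k$ and $V_k\ge U_k$ into the definition of $R_j$. Identity (11) with $t_k=\underline L_k-\xi$ gives $\lambda_jR_j\ge\lambda_jU_j+\xi\sum_{k\in\mathcal I_j}\lambda_k$. Thus $R_j\ge U_j+\xi$ on $\Theta$, and $V_j\ge U_j$.

**A bound on the gap.** Choose $t_k$ whose subtree sums are the $V_j$. By (2) and (11), $\lambda_j(R_j-V_j)=\sum_{k\in\mathcal I_j}\lambda_k(L_k-t_k)$. Multiply by the coefficient $\zeta_j$ from the proof of Theorem 3.2 and sum over $j$. Since $0\le\zeta_j\lambda_j\le1$ and $R_j\ge V_j$ on $\Theta$, we obtain
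$$F-V_{\mathsf{root}}=\sum_j\zeta_j\lambda_j(R_j-V_j)\le\sum_j(R_j-V_j)\le\max_j\frac{R_j-V_j}{w_j}.\tag{13}$$

**Passing from $\Theta$ to $\mathcal D$.** Define
$$\Gamma(\theta)=\max_j\frac1{w_j}\sum_{k\in\mathcal I_j}(L_k(\theta)-\underline L_k).$$
At $\mu=0$, $\lambda=\mathbf1$, we have $F\le\log n$ and $\Gamma\le(\log n)/w_{\min}$. It follows that $\sum_j\underline L_j\le\log n$, and so $F\le\Gamma+\log n$ everywhere. When taking the infimum of $F$ or of $\Gamma$, we may therefore restrict to points with $F(\theta)\le2(\log n)/w_{\min}$.

At such a point, every $\varphi_k^q$ that occurs in the likelihood is at most $QF(\theta)<N-\log n$. Lemmas B.1 and B.2 then supply $\theta'\in\Theta$ with $|L_k(\theta')-L_k(\theta)|\le4nH/N\le\xi$ for all $k$.

Hence $\min_\Theta F\le F^*+m\xi$, and (12) gives $V\le F^*$. It also gives $V\ge\sum_k\underline L_k-2m\xi\ge F^*-\eta-\varepsilon$.

Again by (12), $R_j(\theta')-V_j\le F_{[j]}(\theta')-U_j\le w_j\Gamma(\theta)+2m\xi$. Step 2 and (13) now imply
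$$F(\hat\theta)-V\le\inf_{\mathcal D}\Gamma+\frac{2m\xi}{w_{\min}}+\xi+m\xi\le\inf_{\mathcal D}\Gamma+\varepsilon.$$
For (a), uniform weights give $\Gamma=m\mathcal E$. For (b), the event in Theorem 3.4 gives
$$\Gamma(\theta^\circ)\le\beta\sum_j\sum_{k\in\mathcal I_j}|\mathsf T_k|\le\beta H^2|\mathsf T|.$$

**Running time.** Each of the $m+1$ subproblems minimizes a maximum of ratios $f_j/h_j$. Here $f_j$ is convex, and $h_j$ is linear with $h_j\ge w_{\min}\underline\lambda$.

For a trial level $z$, minimize the convex function $\max_j(f_j-zh_j)$ to accuracy $\xi w_{\min}\underline\lambda/4$. This either certifies that the optimal value is at least $z$, or finds a point with value at most $z+\xi/2$. Bisection on $z$ solves the subproblem.

Both $\log B$ and $\log(1/\underline\lambda)$ are polynomial in the input length. The polytope $\Theta$ is explicit, rational, and full-dimensional in the free coordinates. By Lemma 3.1, the ranges and Lipschitz constants of the functions have polynomially bounded logarithms. Their values and gradients can be computed to $b$ bits in time polynomial in $b$ and the input length, by subtracting the largest exponent in each log-sum-exp. The ellipsoid method therefore performs each convex minimization in polynomial time (Grötschel et al. 1988), and polynomially many bisection steps suffice. ∎

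## Appendix F: Proof of Theorem 5.2

Unless P = NP, maximum cut in cubic graphs has no polynomial-time approximation within some fixed ratio less than one (Alimonti and Kann 2000). We encode the two sides of a cut by two values of a dissimilarity parameter. Define
$$g(\lambda)=\log(1+2^{-1/\lambda}),\qquad h(\lambda)=\log(1+2^{-\lambda}),\qquad\chi(z)=\log(1+2^z),$$
with $g(0)=0$.

**Lemma F.1 (Two Wells)** *For some $b>0$, the function $\phi=g+bh$ has exactly two minimizers on $[0,1]$. They are $1$ and a point $\lambda_-\in(0,1)$.*

*Proof:* Put $u=\log2$ and $\omega(x)=x/(1+e^{-x})$. Then
$$r(\lambda):=-\frac{g'(\lambda)}{h'(\lambda)}=\frac{1+2^\lambda}{\lambda^2(1+2^{1/\lambda})},\qquad\frac{\lambda r'(\lambda)}{r(\lambda)}=\omega(u\lambda)+\omega(u/\lambda)-2.$$
The function $x\omega'(x)=\omega(x)+\big(x/(2\cosh(x/2))\big)^2$ increases strictly on $(0,2]$. It exceeds one for $x\ge2$ and is below one for $x\le u$. So for $\lambda<1$ it is larger at $u/\lambda$ than at $u\lambda$.

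It follows that $\lambda r'/r$ decreases strictly, from $+\infty$ to $\frac43\log2-2<0$. Thus $r$ rises strictly from $0$ to a maximum $\bar r$, and then falls strictly to $r(1)=1$.

For $b\in[1,\bar r]$, let $\lambda_b$ be the smallest solution of $r=b$. The derivative of $g+bh$ has the sign of $r-b$. So for $1<b<\bar r$, the only local minimizers are $\lambda_b$ and $1$. The value at $\lambda_b$ is below the value at $1$ when $b=1$, and above it when $b=\bar r$. By continuity, the two values agree for some intermediate $b$. ∎

**The instance.** Take a cubic graph with $p$ vertices and orient its edges arbitrarily. The children of the root are product 1 and one nest per vertex. Nest $i$ has five leaves $a_i,a_i',d_i,d_i',f_i$.

For each vertex, include $\kappa_0$ copies of the following *calibration block*.

| Offer set | Choices |
|---|---|
| $\{1,a_i,a_i'\}$ | $1$ twice, $a_i$ once, $a_i'$ once |
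| $\{1,d_i\}$ | each once |
| $\{1,d_i'\}$ | each once |
| $\{1,f_i\}$ | $1$ once, $f_i$ twice |

For fixed $\lambda_i$, the five utilities correspond bijectively to
$$y_i=\big(W_i(\{a_i,a_i'\}),\ (\mu_{a_i'}-\mu_{a_i})/\lambda_i,\ \mu_{d_i},\ \mu_{d_i'},\ \mu_{f_i}-\log2\big)\in\mathbb R^5.$$
In particular, $\mu_{a_i}=y_{i1}-\lambda_i\log(1+e^{y_{i2}})$. The loss $P(y_i)$ of a block is a sum of five binary logit losses, one for each coordinate. It does not depend on $\lambda_i$. It is strictly convex and coercive, with its minimum at $y_i=0$.

Add the following transactions.

| Offer set | Choice | Copies | Loss at $y=0$ |
|---|---|---|---|
| $\{d_i,f_i\}$, for each vertex | $f_i$ | $\kappa_1$ | $g(\lambda_i)$ |
| $\{1,a_i\}$, for each vertex | $1$ | $\kappa_2$ | $h(\lambda_i)$ |
| $\{a_i,d_j,d_j'\}$, for each edge $(i,j)$ | $a_i$ | $1$ | $\chi(\lambda_i+\lambda_j)$ |

Let $\Lambda$ be the total unnormalized loss. Fix $\xi>0$. We choose the multiplicities as functions of $\xi$ alone.

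**Ideal points.** Call a point *ideal* if $y=0$ and every $\lambda_i\in\{\lambda_-,1\}$. Such a point defines a cut, and
$$\chi(\lambda_i+\lambda_j)=\tfrac12\chi(2\lambda_i)+\tfrac12\chi(2\lambda_j)-J\cdot\mathbb 1\{\lambda_i\ne\lambda_j\},$$
where the constant $J$ is positive by strict convexity of $\chi$.

Since $h$ decreases and $\chi$ increases, some $b'>0$ makes $b'h(\lambda)+\frac32\chi(2\lambda)$ equal at $\lambda_-$ and $1$. Let $\Lambda_0$ be the loss with the real multiplicity $b\kappa_1+b'$ in place of $\kappa_2$. At ideal points, $\Lambda_0$ equals a constant minus $J$ times the size of the cut.

**Rounding $\lambda$.** By Lemma F.1 and compactness, a large integer $\kappa_1$ satisfies
$$\kappa_1\big(\phi(\lambda)-\min\phi\big)\ge(b'+3)\,\mathrm{dist}(\lambda,\{\lambda_-,1\})-\xi\qquad\text{on }[0,1].$$
Both $h$ and $\chi$ are 1-Lipschitz. So at $y=0$, rounding every $\lambda_i$ to the nearer well raises $\Lambda_0$ by at most $\xi p$.

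Choose a positive rational $\kappa_2$ within $\xi$ of $b\kappa_1+b'$. Since $0\le h\le1$, we have $|\Lambda-\Lambda_0|\le\xi p$ whenever $y=0$.

**Rounding $y$.** Each loss in the second table is nonnegative, and is at most $\log5$ at $y=0$. Each is also Lipschitz in $y$ on $\|y\|\le1/4$, uniformly in $\lambda$. For the first row, the loss is $\log(1+e^{-z/\lambda_i})$ with $z=\mu_{f_i}-\mu_{d_i}\ge\log2-\frac12>0$, and its derivative in $z$ is at most $1/z$ in absolute value. For the other rows, use the formula for $\mu_{a_i}$ and the fact that weights are 1-Lipschitz in the utilities.

Setting $y=0$ therefore raises the total of these losses by at most $c\sum_i\min(1,\|y_i\|)$, where $c$ depends only on $\kappa_1$ and $\kappa_2$. Choose an integer $\kappa_0$ such that
$$\kappa_0\big(P(y)-P(0)\big)\ge c\min(1,\|y\|)-\xi\qquad\text{on }\mathbb R^5.$$
Then setting $y=0$ raises $\Lambda$ by at most $\xi p$.

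**Conclusion.** Every $\theta\in\mathcal D$ rounds to an ideal point at which $\Lambda_0\le\Lambda(\theta)+3\xi p$. The ideal point of a maximum cut has $\Lambda\le\Lambda_0+\xi p$. So if $\Lambda(\theta)$ exceeds the loss of that point by at most $\xi p$, the rounded cut is within $5\xi p/J$ of the maximum. A cut at least as large is found by trying every threshold on the $\lambda_i$.

A maximum cut has at least $3p/4$ edges. For a sufficiently small constant $\xi$, finding such a $\theta$ in polynomial time would therefore imply P = NP.

Finally, multiply all multiplicities by the denominator of $\kappa_2$. Then $F=\Lambda/(c'p)$ for an absolute constant $c'$, and we take $\varepsilon_0=\xi/c'$. All ideal points lie in $\Theta(1,\rho)$ when $\rho\le\lambda_-$, which proves the last assertion of the theorem. ∎
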